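# Sharp FDI Attack Margins for Saturated First-Order Formations Under Local Policies on Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader–follower formation is considered for first-order agents in $\mathbb R^n$ whose commanded velocities lie in a symmetric convex body $K$ and whose actuators suffer false data injection (FDI) in $\theta K$. Each follower acts on a noisy measurement of its own coordination error, without messages or a shared clock. A level $\theta$ is tolerable if, for every positive lower bound on the leader weights, some causal policies keep the errors bounded on all switching digraphs, uniformly in the number of followers. The supremum of the tolerable levels is shown to be $1/\sqrt n$ for the Euclidean ball, $n^{-1/p}$ for the $\ell_p$ ball with $p\ge2$, and the reciprocal of the Banach–Mazur distance to the square for every planar $K$. It equals one exactly when $K$ is a parallelotope. The upper bounds hold for all nonlinear, adaptive and learning policies with this information. Below these values a memoryless law suffices. With exact measurements, its relay version reaches the formation exactly by a computable deadline from a bounded operating region, even under small unknown drift.

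**Index Terms.** Banach–Mazur distance, false data injection, fixed-time formation, fundamental limitations, input saturation, multi-agent systems.

## I. Introduction

In a graphical game, each follower learns a feedback policy of its local coordination error [2], and a nonquadratic input cost keeps that policy within the actuator limits [3]. Vu and Doan [1] combined these tools with a two-power state cost to treat unknown dynamics and FDI on the actuator channel. They obtained practical fixed-time convergence on a fixed graph, assuming that all signals remain in a compact set. A predefined-time version appears in [4]. As [1] notes, the comparison constants are not computable, and persistent perturbations leave a residual error.

A more basic question lies behind such designs: how large an attack can *any* saturated local policy withstand? A follower that measures its own tracking error can withstand every attack strictly weaker than its actuator. In a network, it sees only a mixture of its own error and those of neighbors who are also under attack.

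Sufficient conditions are known, since componentwise sign laws reject bounded perturbations in finite time [5]–[7]. The known limitations on large networks mostly concern linear controllers [8]–[10]. The closest nonlinear result is due to Farnam and Sarlette [11]. They rule out string stability for chains of double integrators with identical sampled-data controllers, even with local communication. These results do not give a threshold between attack size and actuator authority, and we know of no earlier such threshold for all causal local policies.

This paper determines the threshold for first-order followers on switching digraphs, with noisy measurements and without messages or a shared clock. There are three contributions.

*First*, the margin is computed exactly for every planar symmetric actuator set and for $\ell_p$ balls with $p\ge2$. Above it, even an error bound independent of the network size is impossible. This holds although the policies may have unlimited memory, differ between followers and depend on their number.

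*Second*, in every dimension, the network causes no loss of margin if and only if the actuator set is a parallelotope.

*Third*, in all these cases the classical sign law attains the margin once it is written in suitable coordinates, so learning cannot improve on it. With exact measurements it gives exact formation by an explicit deadline.

**Notation.** The Euclidean norm is $|\cdot|$, with unit ball $B_2$. In a general normed space the unit ball is $B$. A convex body is a compact convex set with nonempty interior, and $h_D(\xi)=\max_{x\in D}\xi(x)$. A set *positively spans* a space if every vector is a nonnegative combination of its elements. A *step signal* is right-continuous and piecewise constant, with finitely many jumps on bounded intervals.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $K=-K\subset\mathbb R^n$ be a convex body, and let $\|\cdot\|$ be the norm with unit ball $K$. A *parallelotope* is a set $\Pi=Z[-1,1]^n$ with $Z$ invertible. The Banach–Mazur distance $\kappa(K)$ to the cube is the least $\kappa$ for which some parallelotope satisfies

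$$\kappa^{-1}K\subset\Pi\subset K.\tag{1}$$

In the plane $\kappa(K)\le3/2$, with equality for the regular hexagon [12].

**Lemma 1 (John [13]).** Every convex body in $\mathbb R^n$ has an invertible affine image $\hat G$ with $B_2\subset\hat G\subset nB_2$ and the following property. There are $n(n+3)/2$ unit vectors $\nu_s$, possibly repeated, and weights $\omega_s\ge0$ such that $\nu_s\cdot x\le1$ on $\hat G$ and

$$\sum_s\omega_s\nu_s=0,\qquad \sum_s\omega_s\nu_s\nu_s^\top=I.\tag{2}$$

Unit vectors satisfying (2) positively span $\mathbb R^n$, because $x=\sum_s\omega_s(\nu_s\cdot x+|x|)\nu_s$.

A *circuit* is a list $S=(\xi_0,\dots,\xi_k)$ of covectors, $k\ge1$, whose sum is zero and any $k$ of which are independent. Its *kernel* is $\bigcap_a\ker\xi_a$.

### B. Problem Formulation

The leader obeys $\dot x_0=f_0(x_0)$, and follower $i\in\{1,\dots,N\}$ obeys

$$\dot x_i=f_i(x_i)+g(u_{ci}+u_{ai})+d_i(x_i)\omega_i .$$

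This is the model of [1] with a common constant input matrix $g$ of rank $n$. The secure command $u_{ci}$ lies in a symmetric convex body $\mathbb U$, and the FDI signal $u_{ai}$ lies in $\theta\mathbb U$. Put $K=g\mathbb U$, and let $e_i$ be $x_i-x_0$ minus the desired offset. Then

$$\dot e_i=v_i+\zeta_i+\varphi_i,\qquad v_i\in K,\quad\zeta_i\in\theta K,\tag{3}$$

where $\varphi_i$ collects the unknown drifts, the offset rate and the disturbance.

The graph has measurable weights $a_{ij}(t)\ge0$ and leader weights $b_i(t)\ge0$, normalized by $b_i+\sum_ja_{ij}=1$. Follower $i$ observes only a signal $y_i$, where

$$\chi_i=b_ie_i+\sum_ja_{ij}(e_i-e_j),\qquad\|y_i-\chi_i\|\le\eta .\tag{4}$$

**Definition 1 (Policy and execution).** A *policy* $\mu$ maps each measurable, locally bounded signal $y$ to a measurable $K$-valued signal, whose restriction to $[0,t)$ depends only on $y|_{[0,t)}$.

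An *execution* of policies $\mu_1,\dots,\mu_N$ consists of weights, activation times $s_i\in[0,\infty]$ and signals on $[0,\infty)$, with $e_i$ locally absolutely continuous. Before $s_i$ one has $e_i=0$. After $s_i$, (3) and (4) hold almost everywhere with $v_i(s_i+\cdot)=\mu_i[y_i(s_i+\cdot)]$.

The activation times express the absence of a shared clock. Internal states such as critic weights, observers and stored data are part of the policy.

**Definition 2 (Attack margin).** Let

$$E_N(\theta,\varepsilon,\eta)=\inf_{\mu_1,\dots,\mu_N}\ \sup\ \|e_i(t)\|,$$

where the supremum is over $i$, $t$ and all executions with $e_j(0)=0$, $\varphi_j=0$ and $b_j\ge\varepsilon$ for every $j$. A level $\theta$ is *tolerable* if $\sup_NE_N(\theta,\varepsilon,\eta)<\infty$ for all $\varepsilon\in(0,1]$ and $\eta>0$. The *margin* $\theta^*(K)$ is the supremum of the tolerable levels.

The quantity $E_N$ is nondecreasing in $N$ and $\theta$. Dilating space and time together shows that it is proportional to $\eta$. Also $\theta^*\le1$, since a stronger constant attack overpowers a single follower.

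**Remark 1.** Neither saturation nor the network alone causes a loss. If $b_i=1$, the law $v_i=-y_i/\|y_i\|$ gives $\frac{d}{dt}\|e_i\|\le-1+\theta+2\eta/\|e_i\|$ for $\|e_i\|>\eta$. The error is then bounded for every $\theta<1$. If saturation is removed, the law $v_i=-y_i$ gives $\|e_i\|\le(\theta+\eta)/\varepsilon$ for every $N$.

## III. Saturation-Compatible Relay Policy

Choose $\Pi=Z[-1,1]^n$ satisfying (1) with $\kappa=\kappa(K)$. Its norm satisfies $\|x\|\le\|x\|_\Pi\le\kappa\|x\|$. Consider

$$v_i=-Z\,\sigma(Z^{-1}y_i)\in K.\tag{5}$$

Here $\sigma$ acts componentwise, takes values in $[-1,1]$, and equals $\operatorname{sgn}s$ for $|s|>\beta$. If $\beta>0$, it can be Lipschitz. If $\beta=0$, any time-varying value in $[-1,1]$ is allowed at $s=0$, so Filippov solutions are included. The next result adapts the standard analysis of sign protocols [5]–[7].

**Theorem 1 (Graph-independent deadline).** Let $W=\max_i\|e_i\|_\Pi$ and $W(0)<R$. Suppose that $\|\varphi_i\|_\Pi\le\bar\varphi$ whenever $W\le R$, and that $c=1-\theta\kappa-\bar\varphi>0$. Apply (5).

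(a) If $\eta=\beta=0$ and the graph is rooted at the leader at almost every time, then $W(t)\le\max\{W(0)-ct,0\}$. The formation is therefore exact for $t\ge R/c$.

(b) If all $b_i\ge\varepsilon$ and $r=(\beta+\kappa\eta)/\varepsilon<R$, then $W(t)\le\max\{W(0)-ct,r\}$.

*Proof.* Put $r=0$ in case (a). The function $W$ is the maximum of the finitely many functions $\pm(Z^{-1}e_i)_\ell$. At almost every time, each maximizing function has derivative $\dot W$.

Take such a time with $r<W\le R$, and fix a maximizing sign and coordinate. Write $q_j$ for this signed coordinate of $Z^{-1}e_j$. If $q_i=W$, the same signed coordinate of $Z^{-1}\chi_i$ is

$$b_iW+\sum_ja_{ij}(W-q_j).$$

In case (b) this exceeds $\beta+\kappa\eta$. In case (a) it is positive if $i$ is a maximizer nearest to the leader in the graph. In both cases $\dot W=\dot q_i\le-1+\theta\kappa+\bar\varphi=-c$. Hence $W$ never reaches $R$, and integration gives the bounds. ∎

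Part (b) shows that $\theta^*(K)\ge1/\kappa(K)$.

## IV. Margin Analysis

**Theorem 2 (Sharp attack margins).** For the margin of Definition 2, the following hold.

(i) If $K$ is the unit ball of $\ell_p^n$ with $2\le p\le\infty$, then $\theta^*(K)=n^{-1/p}$.

(ii) If $n=2$, then $\theta^*(K)=1/\kappa(K)$ for every symmetric convex body $K$.

(iii) In every dimension, $\theta^*(K)=1$ if and only if $K$ is a parallelotope.

Explicitly, for each $\theta>\theta^*(K)$ there is $\varepsilon>0$ with the following property. For all $\eta,R>0$ there is $N$ such that any $N$ policies admit an execution in which some error exceeds $R$. That execution starts in perfect formation, has no drift, and keeps every leader weight at least $\varepsilon$.

The proof first reduces the network to a game played by one follower. It then lowers the dimension of that game, accounting for the control effort that each removed direction consumes.

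### A. Reduction to One Follower

Let $X$ be a finite-dimensional normed space, and let $U,D\subset X$ be compact and convex with $0\in\operatorname{int}D$.

A *$U$-controller* maps each step signal $y$ to a Lipschitz path $z$ with $z(0)=0$ and $\dot z\in U$, such that $z|_{[0,t]}$ depends only on $y|_{[0,t)}$. Integrating a policy gives a $K$-controller. Given $y$, a *$D$-path* is a Lipschitz path $e$ with $\dot e-\dot z\in D$. As in set-membership control [14], the controller cannot distinguish between paths that share one signal $y$.

Let $Y$ be a normed space, let $\mathcal N$ be a finite set that positively spans $Y^*$, and let $A:X\to Y$ be a linear isomorphism. An *$(A,D,M)$-breach* consists of $\nu\in\mathcal N$, a time $T$, a step signal $y$ and a $D$-path $e$ such that $\|Ay\|,\|Ae\|\le M$ on $[0,T]$ and

$$\nu Ae(0)\le0,\qquad\nu A(e-y)\le0\ \text{ on }[0,T),\qquad\nu Ae(T)\ge1.\tag{6}$$

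Thus the follower leaves a half-space although its reference $e-y$ stays inside. We call $M$ the size of the breach.

**Definition 3.** The pair $(U,D)$ is *defensible* if there are $Y$ and $\mathcal N$ such that, for all $\delta\in(0,1)$ and $M>0$, some $(U+\delta B)$-controller has no $(A,(1-\delta)D,M)$-breach for some $A$.

Defensibility forces $U\ne\emptyset$ and is preserved when $U$ is enlarged. In dimension zero it just means $U\ne\emptyset$.

**Lemma 2 (Uniform escape).** Suppose that $0<\theta\le1$ and $(K,\theta K)$ is not defensible. Then there is $\gamma\in(0,1)$ with the following property. For every convex body $G$ with $0\in\operatorname{int}G$ and every $K$-controller, there are a step signal $y$, a $(1-\gamma)\theta K$-path $e$ and a time $T$ with

$$e(0)=0,\qquad e-y\in G\ \text{ on }[0,T),\qquad e(T)\notin(1+\gamma)G.\tag{7}$$

*Proof.* Otherwise there are $\gamma_j\to0$, bodies $G_j$ and controllers for which (7) is impossible.

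Let $\hat x=J_j(x-o_j)$ be the coordinates of Lemma 1 for $G_j$. Since $0\in G_j$, we have $|J_jo_j|\le n$ and $|J_jx|\le2n$ on $G_j$. The weights in (2) sum to $n$, so along a subsequence the vectors and weights converge. The set $\mathcal N$ of limit vectors satisfies (2). It therefore positively spans the Euclidean space $Y=\mathbb R^n$, identified with its dual.

First prepare the controller. Choose $h>0$ with $hK\subset\gamma_jG_j$, and feed it $y(t)=z(h\lfloor t/h\rfloor)$ on a long interval $[0,T_0)$. For each $x\in(1-\gamma_j)G_j$, the path $e(t)=z(t)+tx/T_0$ is a $(1-\gamma_j)\theta K$-path with $e-y\in G_j$. Hence every point of

$$z(T_0)+(1-\gamma_j)G_j\tag{8}$$

is reached under the same signal.

The set (8) must lie in $(1+\gamma_j)G_j$. Comparing support functions gives $z(T_0)\in2\gamma_jG_j$. In the coordinates $\hat x$, the set (8) is $J_jz(T_0)-\gamma_jJ_jo_j+(1-\gamma_j)\hat G_j$, so it contains $(1-6n\gamma_j)B_2$.

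Let $\Phi_j$ be the controller obtained by continuing after $T_0$, with output $z(T_0+t)-z(T_0)$. Put $r_j=\sqrt{\gamma_j}$ and $A_j=J_j/r_j$. Fix $\delta$ and $M$, and suppose that $\Phi_j$ has an $(A_j,(1-\delta)\theta K,M)$-breach $(\nu,T,y,e)$ for a large $j$. Let $\nu_j$ be the vector from Lemma 1 that tends to $\nu$. Uniformly over $|s|\le2M$ with $\nu\cdot s\le0$,

$$|(1-r_j/2)\nu_j+r_js|^2\le1-r_j+o(r_j)\le(1-6n\gamma_j)^2.\tag{9}$$

Let $x_j$ have coordinates $\hat x_j=(1-r_j/2)\nu_j$, and consider the path $x_j+e$. By (9) with $s=A_je(0)$, it starts in the set (8). By (9) with $s=A_j(e-y)$, it satisfies $x_j+e-y\in G_j$. At time $T$ its coordinates obey

$$\nu_j\cdot\hat x\ge1+r_j/2-o(r_j)>1+2n\gamma_j,$$

so it lies outside $(1+\gamma_j)G_j$. Concatenation with the preparation gives (7), which was excluded.

Thus $\Phi_j$ has no such breach for large $j$. This makes $(K,\theta K)$ defensible, a contradiction. ∎

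**Lemma 3 (Network amplification).** Under the hypotheses of Lemma 2, $E_N((1-\gamma)\theta,\gamma/2,\eta)\to\infty$ as $N\to\infty$, for every $\eta>0$.

*Proof.* Put $\varepsilon=\gamma/2$. All speeds are at most 2.

*Step 1: Finitely many attacks suffice.* For a finite set $V\ni0$, let

$$G=(1-\varepsilon)\operatorname{conv}V+(\eta/2)K.$$

Since $(1+\gamma)(1-\varepsilon)\ge1$, the endpoint in (7) is at distance more than $\eta/2$ from $V$.

Give the set of $K$-controllers the topology of locally uniform convergence of $z$ for each fixed $y$. It is compact by the theorems of Arzelà–Ascoli and Tychonoff, because causality and the convex constraint $\dot z\in K$ are closed conditions.

For each controller choose $(y,e,T)$ as in (7), and record the *script* $(y,w,T,x)$, where $w=e-z$ and $x=e(T)$. The controllers whose response to $y$ differs from $z$ by less than $\eta/10$ on $[0,T]$ form an open set. A finite subcover gives a finite list of scripts for $V$. Every controller then has a script in the list for which $e=z+w$ satisfies

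$$e-y\in(1-\varepsilon)\operatorname{conv}V+0.6\eta K\ \text{ on }[0,T),\qquad\|e(T)-x\|\le\eta/10.\tag{10}$$

*Step 2: Realizing a script.* A *team for $x$* is a set of followers that has an execution of its own, as in Definition 2, in which some member comes within $\eta/10$ of $x$. That member stays within $\eta/5$ of $x$ for a further time $\eta/20$. An execution can be delayed by shifting its activation times. Therefore $\lceil20T/\eta\rceil$ disjoint teams can keep some follower within $\eta/5$ of $x$ throughout any sufficiently late interval of length $T$.

Suppose that this many disjoint teams are available for each nonzero point of $V$. Let the leader represent the point $0$. Activate a new follower at the start of a common such interval, with the measurement $y$ and attack $\dot w$ of a script for which it satisfies (10).

Split $[0,T)$ into finitely many intervals of length at most $\eta/20$ on which $y$ is constant. At each left endpoint, take the convex coefficients supplied by (10) and multiply them by $1-\varepsilon$. Use them as the weights of the current representatives of $V$, and add $\varepsilon$ to the leader weight. Then $\|y-\chi\|\le0.8\eta$ at that endpoint. With these weights frozen, $\|y-\chi\|\le\eta$ on the whole interval.

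After time $T$, set this follower's attack to zero and its leader weight to one. Let its measurement be its own error, sampled and held with period $\eta/2$. The result is an execution, so the new follower and its supporting teams form a team for $x$.

*Step 3: Iteration.* Let $\mathcal V_0=\{\{0\}\}$. Let $\mathcal V_{r+1}$ consist of the sets $V\cup\{x\}$, where $V\in\mathcal V_r$ and $x$ is the endpoint of a listed script for $V$. Each $\mathcal V_r$ is finite.

We claim that for all $r,q$ there is $N(r,q)$ with the following property. Any $N(r,q)$ followers contain, for some $V\in\mathcal V_r$, $q$ teams for each nonzero point of $V$, all pairwise disjoint.

The case $r=0$ is trivial. Let $\ell$ and $\bar T$ bound the number and durations of the scripts for each $V\in\mathcal V_r$, and put

$$N(r+1,q)=N\big(r,\ q+q\lceil20\bar T/\eta\rceil\big)+q\ell .$$

The first group supplies a set $V$ and its teams. Among the other $q\ell$ followers, some $q$ satisfy (10) with the same script. Step 2 turns them into $q$ disjoint teams for its endpoint, and $q$ teams remain for each nonzero point of $V$. This proves the claim.

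Each $V\in\mathcal V_r$ has $r+1$ points at mutual distances above $\eta/2$. Given $R$, once $r$ is large every such $V$ has a point of norm above $R+\eta$. A team for that point produces an error above $R$. ∎

If $(K,\theta^*K)$ were not defensible, Lemma 3 would make the smaller level $(1-\gamma)\theta^*$ intolerable. Consequently,

$$(K,\theta^*(K)K)\ \text{ is defensible.}\tag{11}$$

### B. Dimension Reduction

Let $S=(\xi_0,\dots,\xi_k)$ be a circuit with kernel $F$. Define $\mathcal R_S(U,D)$ as the set of points $\bar v=\sum_a\lambda_av_a$ such that $\lambda$ is a probability vector and, for every $a$,

$$v_a\in U,\qquad\xi_a(\bar v)=0,\qquad\lambda_a\xi_a(v_a)\ge(1-\lambda_a)h_D(\xi_a).\tag{12}$$

These conditions are convex in $(\lambda_a,\lambda_av_a)$, so $\mathcal R_S(U,D)$ is a compact convex subset of $U\cap F$. It describes the average velocities left to a controller that is defending the half-spaces of $S$.

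**Lemma 4 (Reduction).** If $\dim X\ge1$ and $(U,D)$ is defensible, there is a circuit $S$, with kernel $F$, such that

$$\big(\mathcal R_S(U+d,D-d),\ (D-d)\cap F\big)$$

is defensible in $F$ for every $d\in\operatorname{int}D$.

*Proof.* Take $\delta_j\to0$, $M_j\to\infty$, and $(U+\delta_jB)$-controllers $\Phi_j$ with no $(A_j,(1-\delta_j)D,M_j)$-breach. For large $j$, a breach of size bounded independently of $j$ is thus impossible.

*Step 1: Finding the circuit.* Dilating space and time together rescales $A_j$ without changing velocities. We may therefore assume $\|A_j\|=1$ and $A_j\to L\ne0$.

The covectors $\nu L$, $\nu\in\mathcal N$, positively span a nonzero space. So the nonzero ones satisfy a nontrivial nonnegative linear relation. Choose one with minimal support:

$$\sum_{a=0}^k\xi_a=0,\qquad\xi_a=c_a\nu_aL,\quad c_a>0,\quad\sum_ac_a=1.$$

Every linear relation among these $\nu_aL$ is a multiple of $c$, since otherwise the support could be reduced. Hence $S=(\xi_a)$ is a circuit. Write $h_a=h_D(\xi_a)>0$, and choose $m_a\in D$ with $\xi_a(m_a)=h_a$.

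We claim that $\sum_ac_a\nu_a=0$. Otherwise the $\nu_a$ are independent, and some $\hat y\in Y$ has $\nu_a\hat y=1$ for all $a$. Feed $\Phi_j$ the constant signal $A_j^{-1}\hat y$, and put $e_a(t)=z(t)+tm_a/2$. For fixed $t$,

$$\sum_ac_a\nu_aA_je_a(t)\longrightarrow\frac t2\sum_ah_a .$$

Thus some $\nu_aA_je_a$ reaches 1 within a time independent of $j$. Stopping at the first such time gives a breach of bounded size, which proves the claim.

Since $\xi_1,\dots,\xi_k$ are independent, there are linear maps $Q_j\to I$ with $c_a\nu_aA_jQ_j=\xi_a$ for $a\ge1$. By the claim this also holds for $a=0$. Replace $\Phi_j$ by $y\mapsto Q_j^{-1}\Phi_j(Q_jy)$ and $A_j$ by $A_jQ_j$. After a change of the sequence $\delta_j\to0$, we may assume

$$c_a\nu_aA_j=\xi_a,\qquad\|A_j\|\le2.\tag{13}$$

In particular, $A_j$ maps $F$ onto the fixed space $Y'=\bigcap_a\ker\nu_a$.

Replacing $z(t)$ by $z(t)+td$ turns $(U,D)$ into $(U+d,D-d)$ and preserves (13), again with a new sequence $\delta_j\to0$. It therefore suffices to treat $d=0$.

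Write $\mathcal R=\mathcal R_S(U,D)$. Fix $\delta\in(0,1)$, $M>0$ and a projection $P$ onto $F$. We construct the controller on $F$ required by Definition 3. All constants below are independent of $j$ and of the input signals.

*Step 2: A cyclic probe.* Let $\rho\in(0,1/2)$ and $H,\Delta>0$ be parameters, to be chosen in Step 3. Put $\tilde h_a=(1-\rho)h_a$ and $H'=H+k+1$. Let $\alpha$ bound every $|\xi_a|$ on $U+B$. Choose $p_a\in X$ with

$$\xi_b(p_a)=1\quad(b\ne a),\qquad\xi_a(p_a)=-k.$$

Circuit indices are read modulo $k+1$.

Given a step signal $y'$ in $F$, feed $\Phi_j$ the signal $y=y'+p_l$ during *phase* $l=1,2,\dots$, which is the interval $[t_{l-1},t_l)$. Here $t_l=0$ for $l\le0$. For $l\ge1$, $t_l$ is the first time $t\ge t_{l-1}$ with $\xi_l(z(t))\ge H$, or $\infty$ if there is none. Causality makes this recursion well defined.

At a finite time $t_l$, some $\xi_a(z)$ is nonpositive. It must reach $H$ before $k+1$ further phases end. Hence

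$$t_{l+k+1}\ge t_l+H/\alpha\qquad(l\ge0),\tag{14}$$

and $y$ is a step signal.

Call $[t_l,t_{l+k}]$ a *gap* of type $l$. It separates two consecutive phases of that type. Let $\tau\in(0,\infty]$ be the first time at which one of the inequalities

$$\xi_l(z(t))+\tilde h_l(t-t_l)<H',\qquad t\in[t_l,t_{l+k}],\tag{15}$$

fails. During a phase of type $a$ we have $\xi_a(z)<H$. Together with (15) and $\sum_a\xi_a=0$, this gives

$$-kH'\le\xi_a(z)\le H'\quad\text{on }[0,\tau].\tag{16}$$

By (15) and (16), the part of any gap before $\tau$ has length at most $T_1=(k+1)H'/\min_a\tilde h_a$.

*Step 3: Averages before $\tau$.* Take a window of length $\Delta$ in $[0,\tau]$. Let $\lambda_a$ be the fraction spent in phases of type $a$. Let $v_a\in U+\delta_jB$ be the mean of $\dot z$ over these times, chosen arbitrarily if $\lambda_a=0$. The window mean is $\bar v=\sum_a\lambda_av_a$, and (16) gives $|\xi_a(\bar v)|\le(k+1)H'/\Delta$.

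A gap of type $a$ with $l\ge1$ starts with $\xi_a(z)\ge H$. If it lies in the window, (15) bounds the integral of $\xi_a(\dot z)+\tilde h_a$ over it by $k+1$. By (14) there are at most $1+\alpha\Delta/H$ such gaps. At most two other gaps of type $a$ meet the window in positive length, and each contributes at most $(\alpha+h_a)T_1$.

Over all these gaps, the integral equals $\Delta[\xi_a(\bar v)-\lambda_a\xi_a(v_a)+(1-\lambda_a)\tilde h_a]$. Therefore

$$\lambda_a\xi_a(v_a)\ge(1-\lambda_a)h_a-\rho h_a-\frac{(k+1)\alpha}{H}-\frac{C}{\Delta},$$

where $C$ does not depend on $\Delta$.

Choose $\rho$ small, then $H$ large, then $\Delta$ large. For all large $j$, conditions (12) then hold up to any prescribed error. By compactness, a limit of such approximate solutions, as the error tends to zero, solves (12). We can therefore fix $\rho,H,\Delta$ so that, for all large $j$, every window in $[0,\tau]$ satisfies

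$$P\bar v\in\mathcal R+\delta B.\tag{17}$$

If $\mathcal R$ is empty, this means that no such window exists.

*Step 4: The reduced controller.* Fix $v^0\in\mathcal R$, or provisionally $v^0=0$ if $\mathcal R$ is empty. Define $z'(0)=0$ and

$$\dot z'(t)=\begin{cases}P\big(z(t)-z(t-\Delta)\big)/\Delta,&\Delta\le t\le\tau,\\ v^0,&\text{otherwise.}\end{cases}$$

The map $y'\mapsto z'$ is causal. On $[\Delta,\tau]$, the path $z'$ is a moving average of $Pz$ plus a bounded constant. Also $z-Pz$ is bounded by (16). Since $\dot z$ is bounded,

$$\|z-z'\|\le C_1\quad\text{on }[0,\tau].\tag{18}$$

*Claim.* Given $M'$, the following holds for all large $j$. If $e'=z'+w'$ is a $(1-\delta)(D\cap F)$-path in $F$, and $\|A_jy'\|,\|A_je'\|\le M'$ on $[0,T]$, then $\tau>T$.

Suppose that $\tau\le T$, and that (15) fails at $\tau$ for an index $l$ of type $a$. On $[0,\tau]$ define

$$e(t)=z(t)+w'(\min\{t,t_l\})+\frac{H+k}{k}\,p_a+(t-t_l)^+(1-\rho)m_a .$$

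For large $j$ this is a $(1-\delta_j)D$-path, and

$$\xi_a(e(t))=\xi_a(z(t))-H-k+\tilde h_a(t-t_l)^+ .$$

This quantity is negative at $0$ and at least 1 at $\tau$.

Let $t<\tau$. If $t$ lies in a phase of type $a$, then $t<t_l$ and $\xi_a(e(t))<-k=\xi_a(y(t))$. Otherwise (15) and (16) give $\xi_a(e(t))\le1=\xi_a(y(t))$. By (13) and $c_a\le1$, conditions (6) hold for $\nu_a$.

Up to time $t_l$, (18) bounds $e-e'$. Afterwards $e$ moves at bounded speed for a time at most $T_1$. The difference $y-y'$ is also bounded. So this breach has bounded size, and the claim follows.

Apply the claim with $y'=0$, $w'=0$ and $T=\Delta$. It shows that a window exists, so $\mathcal R\ne\emptyset$. By (17), $y'\mapsto z'$ is an $(\mathcal R+\delta B)$-controller on $F$.

*Step 5: The reduced controller has no breach.* The nonzero restrictions of $\mathcal N$ to $Y'$ positively span its dual. Using (13) and (18), choose $C_2$ bounding $|\nu A_j(z-z')|+|\nu A_jp_a|$ on $[0,\tau]$ for all $\nu$ and $a$. Put $\Lambda=2C_2+1$ and $A'=A_j|_F/\Lambda$.

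Suppose that $(\nu,T,y',e')$ is an $(A',(1-\delta)(D\cap F),M)$-breach. The claim with $M'=\Lambda M$ gives $\tau>T$. Choose $q\in Y$, independent of $j$, with $\nu q=C_2$, and set

$$e=e'+(z-z')-A_j^{-1}q .$$

This is a $(1-\delta)D$-path for $\Phi_j$. The choice of $C_2$ gives

$$\nu A_je(0)\le0,\qquad\nu A_j(e-y)\le\nu A_j(e'-y')\le0,\qquad\nu A_je(T)\ge\Lambda-2C_2=1.$$

This is a breach of $\Phi_j$ of bounded size, which is impossible for large $j$. Hence $(\mathcal R,D\cap F)$ is defensible. ∎

### C. Evaluation of the Margin

**Lemma 5.** Let $(U,D)$ be defensible in an $n$-dimensional Euclidean space, with $D\supset\theta B_2$ and $\theta>0$. Then $0\in U$ and $\max_{u\in U}|u|^2\ge n\theta^2$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Apply Lemma 4 with $d=0$. By induction, $\mathcal R_S(U,D)\subset U$ contains $0$ and a point $\bar v=\sum_a\lambda_av_a$ with $|\bar v|^2\ge(n-k)\theta^2$.

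Since $h_D(\xi_a)\ge\theta|\xi_a|$, conditions (12) give $\lambda_a|v_a-\bar v|\ge(1-\lambda_a)\theta$. Summing yields $\sum_a\lambda_a|v_a-\bar v|\ge k\theta$. By the Cauchy–Schwarz inequality,

$$\sum_a\lambda_a|v_a|^2=|\bar v|^2+\sum_a\lambda_a|v_a-\bar v|^2\ge(n-k+k^2)\theta^2\ge n\theta^2 .\qquad∎$$

**Lemma 6.** Let $(K,\theta K)$ be defensible with $\theta>1/2$. Then the circuit of Lemma 4 has the form $(\xi,-\xi)$. With $K_+=K\cap\{\xi=\theta h_K(\xi)\}$,

$$\theta K\subset\operatorname{conv}(K_+\cup-K_+)\subset K.\tag{19}$$

*Proof.* The set $\mathcal R_S(K,\theta K)$ is nonempty, and (12) gives $\lambda_a\ge(1-\lambda_a)\theta$. Summing yields $1\ge k\theta$, so $k=1$.

Put $h=\theta h_K(\xi)$ and take $d\in\operatorname{int}\theta K$, so that $|\xi(d)|<h$. Lemmas 4 and 5 give $0\in\mathcal R_S(K+d,\theta K-d)$. Thus $-d=\lambda_0v_0+\lambda_1v_1$ with $v_0,v_1\in K$ and

$$\lambda_0\xi(v_0+d)\ge\lambda_1(h-\xi(d)),\qquad-\lambda_1\xi(v_1+d)\ge\lambda_0(h+\xi(d)).$$

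These inequalities force both weights to be positive. Their left sides are equal, and exchanging them gives $\xi(v_0)\ge h$ and $\xi(v_1)\le-h$. The segment $[v_0,v_1]$ therefore meets $K_+$ and $-K_+$ on opposite sides of $-d$. Taking closures proves (19). ∎

*Proof of Theorem 2.* Write $\theta^*=\theta^*(K)$. We use (11) and the bound $\theta^*\ge1/\kappa(K)$ from Theorem 1.

(i) The cube $n^{-1/p}[-1,1]^n$ shows that $\kappa(K)\le n^{1/p}$. Conversely, $B_2\subset K\subset n^{1/2-1/p}B_2$, so Lemma 5 gives $n(\theta^*)^2\le n^{1-2/p}$.

(ii) Here $\theta^*\ge2/3$, so Lemma 6 applies. The set $K_+$ is a segment, so the middle set in (19) is a parallelogram. Hence $\kappa(K)\le1/\theta^*$.

(iii) A parallelotope has $\kappa(K)=1$, so $\theta^*=1$. For the converse, we show by induction on $n$ that $K$ is a parallelotope whenever $(K,K)$ is defensible. This is clear for $n=1$.

For $n>1$, Lemma 6 gives $K=\operatorname{conv}(K_+\cup-K_+)$. The section $K_0=K\cap\ker\xi$ therefore equals $(K_+-K_+)/2$. Since $\mathcal R_S(K,K)\subset K_0$, Lemma 4 shows that $(K_0,K_0)$ is defensible. By induction, $K_0$ is a cube in suitable coordinates on $\ker\xi$.

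Translate $K_+$ into $\ker\xi$. It has the same width as $K_0$ in every direction, so the smallest coordinate box containing it is a translate of $K_0$. Two nested compact convex sets with equal widths in all directions coincide. Hence $K_+=q+K_0$ for some $q\notin\ker\xi$, and $K=K_0+[-q,q]$ is a parallelotope. ∎

**Remark 2.** The executions built in Lemma 3 use acyclic graphs with finitely many switches. For memoryless policies that vanish at the origin, such as the admissible policies of [1], all activation times can be taken to be zero. A waiting follower simply listens to the leader, with no noise and no attack.

## V. Examples

Theorem 2 gives the following margins. In each case, a follower measuring its own tracking error could withstand every $\theta<1$.

| Actuation | $K$ | $\theta^*(K)$ |
|---|---|---|
| $n$ independent bounded channels | parallelotope | $1$ |
| Planar speed limit | disc | $1/\sqrt2$ |
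| Three equal planar channels at $120^\circ$ | regular hexagon | $2/3$ |
| Spatial speed limit | ball in $\mathbb R^3$ | $1/\sqrt3$ |

The third row uses componentwise input bounds, as in [1]. It shows that adding a third actuator, exposed to the same relative attack, can lower the margin from $1$ to $2/3$.

For the disc, take $Z=I/\sqrt2$, $\theta=0.6$ and no drift. With exact measurements, Theorem 1(a) gives exact formation by the time $\max_{i,\ell}|e_{i\ell}(0)|/(2^{-1/2}-0.6)$ on every rooted switching digraph. At $\theta=0.72$, with arbitrarily small noise and a suitable fixed $\varepsilon>0$, no policies have an error bound independent of $N$.

## VI. Discussion and Limitations

Speeds are bounded, so an error of size $R$ occurs at least $R/(1+\theta)$ after that follower's activation. Above the margin, Theorem 2 therefore excludes every practical fixed-time guarantee whose deadline and residual radius are independent of $N$. No choice of cost, critic or replay rule can avoid this if it uses only the follower's own measurements and commands.

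There is no conflict with [1], which treats a fixed graph and assumes bounded signals. The critic there also uses neighbors' commands during training. For the model (3), the resulting policy with frozen weights is covered by Theorem 2, whereas continuing exchange of data is not.

The converse uses switching, positive measurement noise and growing $N$. It does not assert that a single finite network diverges, and it gives no explicit values of $N$ or $\varepsilon$. The margins for fixed digraphs, for policies with a shared clock, and for higher-order agents are not determined here. Nor is it decided whether $\theta^*(K)=1/\kappa(K)$ for every $K$ when $n\ge3$.

## VII. Conclusion

For saturated first-order formations on switching digraphs, with noisy local measurements and no messages or shared clock, the tolerable FDI level depends on the shape of the actuator set. Only parallelotopes retain the full actuator authority. For planar sets and for $\ell_p$ balls with $p\ge2$, the margin is the reciprocal of the Banach–Mazur distance to the cube. In these cases a memoryless law attains it, and no causal learning policy exceeds it.
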